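\documentclass[aps,preprint]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Resonances in a Random--Matrix Wire:\\ Rescaling of the Level Spacing without Supersymmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Elattari, Kagalovsky, and Weidenm\"uller found by supersymmetry that resonant scatterers add a Breit--Wigner peak to the level density of a random--matrix wire, affect its conductance only through the contacts, and rescale its diffusion constant with the effective level spacing. We give an elementary proof. As in their work, the slices of the wire are large and weakly coupled, and frequency differences are small compared to the resonance width. A resonance acts on the Green function as a rotation, and the statistics of the wire are invariant under such rotations. What remains is a law of large numbers.
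\end{abstract}

\maketitle

\section{Introduction and Motivation}

The intensity transmitted through a disordered medium fluctuates with frequency, and the scale of these fluctuations measures the diffusion constant ${\cal D}$. For light in TiO$_2$ powder, van Albada {\it et al.}~\cite{Alb} found ${\cal D}$ to be much smaller than the mean free path suggests. The delay is caused by Mie resonances of the grains \cite{Alb,Bus}.

Elattari, Kagalovsky, and Weidenm\"uller \cite{EKW,EKW2} described this effect by adding resonant states to the random--matrix wire of Ref.~\cite{Iid}. Their main result has three parts. The level density acquires a Breit--Wigner term. The conductance at fixed energy changes only through the coupling to the leads. In frequency correlations, the mean level spacing $d$ is replaced by the effective spacing $d_{\rm eff}$, so that ${\cal D}\propto d_{\rm eff}$. The derivation rests on the supersymmetry formalism \cite{Efe,Ver}, with saddle--point approximations whose errors are not estimated. We know of no other derivation for this model.

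The present paper proves these statements in the same regime: large, weakly coupled slices, and frequencies small compared to the resonance width. The argument is simpler in two respects. First, it needs no anticommuting variables, Hubbard--Stratonovich transformation, or saddle--point manifold. From random matrix theory we take only the semicircle law and the standard bound on the norm of a Gaussian matrix. Second, we never evaluate a correlation function. We compare the wires with and without resonances directly, and so treat correlations of all orders at once.

The idea is as follows. At fixed energy, attaching a resonance rotates the Green function by the resonance phase. A basis state of the random matrix is itself a resonance attached to the remaining states, and this leads to the invariance of the wire under such rotations. When the energy changes by $\omega$, each resonance leaves a weak local potential. Many weak potentials act like their spatial average, which turns $\omega$ into $\omega d/d_{\rm eff}$.

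Several ingredients have precedents. For a single cavity, the invariance was conjectured by Wigner \cite{Wig} and derived by Brouwer, Frahm, and Beenakker \cite{BFB} from the equivalence of Gaussian and circular ensembles; see Ref.~\cite{BLS} for a point scatterer. Trading a uniform potential for many weak channels is the idea of the stub model \cite{BB}. The Cauchy law of the Green function is known \cite{AW}, as is its relation to the removal of a basis state \cite{BP}. Our moment bound follows the loop--equation method of Ref.~\cite{BMP}. Our proof of stationarity is of Mermin--Wagner type \cite{MW}; such an argument is applied to log--gases in Ref.~\cite{CL}. None of these results is assumed below. We have not seen elsewhere the proof of invariance in section~\ref{rot}, which works for the whole wire.

The model and the results are stated in section~\ref{M}. Section~\ref{one} contains the algebra of a resonance, and section~\ref{bare} the properties of the wire without resonances. These are combined in section~\ref{cond}. We conclude in section~\ref{concl}.

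\section{The model}
\label{M}

The wire consists of $K$ slices with $N$ states each, and $P_j$ projects onto slice $j$. Without resonances, the Hamiltonian $H$ is real symmetric with independent centered Gaussian elements. Their variance is $(1+\delta_{\mu\nu})/N$ within a slice, $p^2/N$ between neighboring slices, and zero otherwise. (The energy $\lambda$ of Ref.~\cite{EKW} is our unit.) We work near an energy $E$ inside the band and put
\[
E=2\cos\theta,\qquad \Delta=\sin\theta>0,\qquad d=\pi/(N\Delta).
\]

Each slice carries $m$ resonant states with Hamiltonian $E_1+H_{\rm res}$, where $H_{\rm res}$ is an independent GOE matrix with variance $\lambda_1^2/m$. We first keep $H_{\rm res}$ fixed and diagonalize it. Resonance $r$ then has an energy $\varepsilon_r$ and is coupled with strength $v$ to a vector $e_r$ in its slice. The $e_r$ are orthonormal, and
\begin{equation}
{\bf H}=\begin{pmatrix}H&V\\ V^T&{\rm diag}(\varepsilon_r)\end{pmatrix},\qquad V=v\,(e_1,e_2,\ldots),\qquad \Gamma=v^2 .
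\end{equation}
The leads are coupled through a real matrix $W$, each column of which lives on the first or the last slice. Its components are $W_0$ on the states of $H$ and $vW_1$ on the resonances. We speak of {\it no direct coupling} if $W_1=0$ and $W_0^Te_r=0$ for all $r$.

Our generating function is the ordinary determinant
\begin{equation}
{\cal Z}(\omega,J)=\det(E+\omega-{\bf H}-WJW^T),
\end{equation}
with $J$ an arbitrary complex matrix. Its zeros at $J=0$ are the levels. The scattering matrix is $S_{kl}=\delta_{kl}+2\pi i\,\partial\log{\cal Z}/\partial J_{lk}$ at $J=-i\pi$, and the conductance is a sum of terms $|S_{kl}|^2$.

In the limit $N\to\infty$ we keep fixed $E$, $K$, $m$, $N\Gamma$, $N(E-\varepsilon_r)$, $W_1$, and the scalar products among the $e_r$ and the columns of $W_0$. We let $p\to0$ at an arbitrary rate. This is the weak coupling of Ref.~\cite{EKW}, and it includes the case of fixed $Np^2$. We define
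\begin{equation}
\rho_j(E')=\frac1d+\sum_{r\ {\rm in\ slice}\ j}\frac{\Gamma\Delta/\pi}{(E'-\varepsilon_r-\Gamma\cos\theta)^2+(\Gamma\Delta)^2},\qquad d_j=\frac1{\rho_j(E)} .
\label{rho}
\end{equation}
The {\it comparison wire} has no resonances, and its frequency is rescaled:
\begin{equation}
\begin{split}
{\cal Z}^\circ(\omega,J)&=\det(z-H)\,\det\!\left(1-J\,[\,b^\circ+W^{\circ T}(z-H)^{-1}W^\circ\,]\right),\\
z&=E+\omega\sum_j\frac d{d_j}P_j .
\end{split}
\label{comp}
\end{equation}
The real matrices $W^\circ$ and $b^\circ$, given below, describe the contacts and do not depend on $H$ or $\omega$. If there is no direct coupling, $W^\circ=W_0$ and $b^\circ=0$.

\medskip\noindent
{\bf Theorem.} {\it Let $N\to\infty$ and $p\to0$ as described.

(i) The mean number of levels of ${\bf H}$ between $E+s/N$ and $E+s'/N$ is the integral of $\sum_j\rho_j$ over this interval, up to $o(1)$.

(ii) At $\omega=0$, the scattering matrix has asymptotically the same distribution as that of the comparison wire. This holds for all $m$ and $\Gamma/d$.

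(iii) Let $\Omega$ be a frequency scale with $N\Omega$ fixed. After $N\to\infty$, let $\Omega/\Gamma\to0$ with $\Omega/d_j$, $W_0$, and $W_1$ bounded. Here $E$, $K$, and the number of lead channels stay fixed, while $m$ and the $\varepsilon_r$ may vary. Then
\[
\frac{{\cal Z}(\omega,J)}{h(\omega)\,{\cal Z}(0,0)}\qquad\text{and}\qquad\frac{{\cal Z}^\circ(\omega,J)}{{\cal Z}^\circ(0,0)}
\]
have asymptotically the same distribution as functions of $(\omega/\Omega,J)$. The factor $h$ is not random and has no zeros for $|\omega|<\Gamma\Delta^2$. In this limit the two wires also share the joint distribution of $S$ at finitely many real frequencies $\omega=O(\Omega)$, and the level correlation functions of every order.}
\medskip

Functions are compared locally uniformly, and level correlation functions are integrated against continuous, compactly supported functions of $\omega/\Omega$. We write $\av{\cdot}$ for averages, $C$ for constants, and $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$ for the trace, Hilbert--Schmidt, and operator norms.

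\section{A Resonance as a Rotation}
\label{one}

We observe $H$ through $n$ {\it probes}, the columns of a real matrix $X$. Unless stated otherwise they are orthonormal and each lies in one slice; the algebra of this section does not depend on that. We identify $x\in{\mathbb C}^K$ with $\sum_jx_jP_j$, and a scalar with the vector having equal components. Let
\begin{gather}
G(x)=(E+x/N-H)^{-1},\qquad R(x)=X^TG(x)X,\nonumber\\
Z(x,J)=\det(E+x/N-H-XJX^T)=Z(x,0)\det(1-JR(x)).
\end{gather}

We identify $(a,c)\in{\mathbb R}^{2n}$ with $e^{i\theta}a-c\in{\mathbb C}^n$. A unitary matrix $u$ then becomes a real matrix $\hat u$ of dimension $2n$. A real orthogonal $u$ becomes ${\rm diag}(u,u)$. A phase $e^{i\varphi}$ on one probe acts on its pair $(a,c)$ as
\begin{equation}
\frac1\Delta\begin{pmatrix}\sin(\theta+\varphi)&-\sin\varphi\\ \sin\varphi&\sin(\theta-\varphi)\end{pmatrix}.
\label{mat}
\end{equation}
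We define
\begin{equation}
Z^u(x,J)=Z(x,0)\det\left[(1,-J)\,\hat u\binom1R\right]=Z^u(x,0)\det(1-JR^u),
\end{equation}
where $\hat u$ maps the graph of $R$ onto that of $R^u$. By the Cauchy--Binet formula, $Z$ is a linear combination of the minors of $J$, and $Z\mapsto Z^u$ is a linear action of $U(n)$ on the coefficients, independent of $N$. An orthogonal $u$ merely mixes the probes. For $u={\rm diag}(e^{i\varphi_k})$ we write $Z^\varphi$ and $R^\varphi$.

Now let the probes include the $e_r$, and let $M$ be $E-{\bf H}$ with $x/N$ added on the states of $H$. We define $\varphi_r\in(0,\pi)$ by
\begin{equation}
\frac{E-\varepsilon_r}\Gamma=\frac{\sin(\theta+\varphi_r)}{\sin\varphi_r}=\cos\theta+\Delta\cot\varphi_r ,
\label{phi}
\end{equation}
and put $\varphi=0$ on the other probes. The Lorentzian in Eq.~(\ref{rho}) equals $\sin^2\varphi_r/(\pi\Gamma\Delta)$ at $E'=E$. Taking the Schur complement onto the resonances gives $\det M\propto Z^\varphi(x,0)$.

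To invert $M$, consider $M\binom\psi\chi=F$ with $F=\binom{Xf}{vt}$, and extend $t$ and $\chi$ by zero to all probes. With $a=f+v\chi$ and $c=X^T\psi$, the upper row gives $c=Ra$. The lower row says that the matrix (\ref{mat}) maps $(a,c)$ to a pair whose first component is, probe by probe,
\begin{equation}
w=[f\sin(\theta+\varphi)+t\sin\varphi]/\Delta .
\label{w}
\end{equation}
The second component is therefore $R^\varphi w$. We rotate back and insert the result in $F^TM^{-1}F=f\cdot c+t\cdot(a-f)$. This yields
\begin{equation}
F^TM^{-1}F=b+w^TR^\varphi w,\qquad b=\sum_{\rm probes}\left(\frac w\Delta[t\sin(\theta-\varphi)-f\sin\varphi]-ft\right).
\label{b}
\end{equation}
By polarization the same holds when $F$ has several columns. For any matrix ${\cal J}$ we obtain
\begin{equation}
\det(M-F{\cal J}F^T)\ \propto\ \det(1-{\cal J}b)\;Z^\varphi\!\left(x,\,w(1-{\cal J}b)^{-1}{\cal J}w^T\right).
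\label{key}
\end{equation}
The right side is a polynomial in ${\cal J}$ which depends linearly on $Z^\varphi$.

One special case is important. For $\varepsilon_r=0$ and $v=1$ we have $\varphi_r=\theta$, and the resonant state itself ($f=0$, $t=1$) has $w=1$ and $b=0$. Thus, {\it coupling a new state to a probe, and using that state as the probe instead, is the rotation by $\theta$}.

\section{The wire without resonances}
\label{bare}

In this section we normalize $Z$ by $Z(i,0)=1$.

\subsection{Bounds}
\label{bounds}

Let $B=G(i)/N$, $\tau_j=\Tr P_jB$, and $\tau=\max_j|\tau_j|$. Then $\|B\|_2^2=-\im\sum_j\tau_j\le K\tau$. We write $H=\sum_\alpha\xi_\alpha H_\alpha$ with independent standard Gaussians $\xi_\alpha$, and note that $\sum_\alpha|\Tr H_\alpha A|^2\le2\|A\|_2^2/N$ for every $A$. For a vector field ${\bf a}(\xi)$, integration by parts reads
\begin{equation}
\av{\Psi\,(\xi\cdot{\bf a}-{\rm div}\,{\bf a})}=\av{{\bf a}\cdot\nabla\Psi}.
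\label{ibp}
\end{equation}
For ${\bf a}_\alpha=\Tr P_jH_\alpha B$ we have, with $\tau_0=\tau_{K+1}=0$,
\begin{gather*}
\xi\cdot{\bf a}=(E+i/N)\tau_j-1,\qquad |{\bf a}|\,|\nabla\tau_j|\le2\|B\|_2^2,\\
{\rm div}\,{\bf a}=\tau_j(\tau_j+p^2\tau_{j-1}+p^2\tau_{j+1})+O(\|B\|_2^2).
\end{gather*}
Taking $\Psi=\bar\tau_j^{\,2}|\tau_j|^{2q}$ and summing over $j$ gives $(1-2Kp^2)\av{\tau^{2q+4}}\le C_q\av{(1+\tau)^{2q+3}}$. Hence all moments of $\tau$ are bounded.

It is convenient to use Gaussian probes $X=Y/\sqrt N$, where each column of $Y$ is an independent standard Gaussian vector in its slice. Then
\begin{equation}
Z(x,J)=\det\left(1+B(x-i-YJY^T)\right).
\label{gauss}
\end{equation}
Consider a product of traces of words in $B$, $B^\dagger$, the $P_j$, and matrices of the form $YJY^T$, with a factor $B$ or $B^\dagger$ between cyclically consecutive matrices of the last kind. Wick's rule expresses its average over $Y$ as a sum whose length does not depend on $N$ or $n$. Each term is a product of traces over the wire and traces over the probes. The former contain $B$ or $B^\dagger$ and are bounded by powers of $C(1+\tau)$. The latter are bounded by products of the norms $\|J\|_1$.

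We factor $J=J_1J_2$ with $\|J_1\|_2^2=\|J_2\|_2^2=\|J\|_1$. A Schur complement and one row operation turn Eq.~(\ref{gauss}) into
\[
Z=\det(1+Q),\qquad Q=\begin{pmatrix}B(x-i)&-BYJ_1\\ J_2Y^TB(x-i)&-J_2Y^TBYJ_1\end{pmatrix}.
\]
Since $\log|\det(1+Q)|\le|\Tr Q|+\frac12\|Q\|_2^2$, Wick's rule gives
\begin{equation}
\av{(\log^+|Z(x,J)|)^q}\le C_q\qquad\text{for bounded $x$ and $\|J\|_1$,}
\label{tight}
\end{equation}
uniformly in $N$ and $n$. If $x$ and $J$ depend analytically on finitely many parameters, the bound extends by subharmonicity to the supremum over compact parameter sets. By Montel's theorem, the distributions of $Z$ are tight.

Since $H$ is invariant under orthogonal transformations of each slice, all choices of orthonormal probes in given slices are equivalent. Suppose that $X$ is independent of $H$ and that the Gram matrices $X^TP_jX$ converge in probability to those of such probes. Orthonormalizing the components of $X$ in each slice replaces $J$ by $AJA^T$ with $A\to\binom10$, so $X$ gives the same limits. For Gaussian probes we can take $A$ square with $A\to1$, which also transfers tightness to orthonormal probes.

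It suffices to prove the theorem along subsequences. We choose one along which $Z$ converges in distribution for every number of probes in each slice, and we denote the limit by $Z$ as well. The sign $\simeq$ means equality in distribution of functions taken up to a nonzero constant factor.

\subsection{Weak potentials}

For an $n\times n$ matrix $\Sigma$, let $\bar\Sigma_j$ be the sum of its diagonal elements over the probes in slice $j$. {\it If $x$, $\|J\|_1$, and $\|\Sigma\|_1$ are bounded and $\|\Sigma\|_\infty\to0$, then}
\begin{equation}
Z(x,J+\Sigma)-Z(x-\bar\Sigma,J)\to0\qquad\text{\it in probability.}
\label{lln}
\end{equation}
We show this for Gaussian probes, uniformly in $N$ and $n$, so that it holds for the limit too.

Write $Y\Sigma Y^T=\bar\Sigma+D$, where $D$ has mean zero. In Eq.~(\ref{gauss}), replace $B$ by $sB$ for both terms of (\ref{lln}). By Eq.~(\ref{tight}) we obtain tight families of entire functions of $s$, so it suffices to compare Taylor coefficients. These are polynomials in the traces of the powers of $B(x-i-\bar\Sigma-YJY^T-D)$, taken with and without $D$. We apply Wick's rule to the squared modulus of a trace containing $D$. Because $D$ is centered, its two factors $Y$ are not paired with each other. Hence $\Sigma$ shares a trace over the probes with another factor $J$ or $\Sigma$, and this trace is $O(\|\Sigma\|_\infty)$. This proves (\ref{lln}). By tightness, the convergence is locally uniform in analytic parameters.

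\subsection{Stationarity}

{\it In the limit, for every $s\in{\mathbb R}^K$,}
\begin{equation}
Z(x+s,J)\simeq Z(x,J).
\label{stat}
\end{equation}
When all $\im x_j>0$, Hurwitz's theorem gives $Z(x,0)\ne0$. Up to a factor, $Z$ is thus determined by its logarithmic derivatives there, which at finite $N$ are the elements of $-R(x)$ and the traces $N^{-1}\Tr P_jG(x)$. Let $\Psi$ be a smooth, compactly supported function of finitely many of these. We must show that its derivative along the variation $\delta H=P_j/N$ has vanishing average, locally uniformly in $x$.

Let $H_j$ be the $j$th diagonal block of $H$, and let $\eta$ be a real smooth function, bounded together with its derivative, with $\eta(E)=1$. We may replace $P_j/N$ by $\eta(H_j)/N$. Indeed, $\eta(H_j)-P_j$ is a bounded matrix times $(H_j-E)P_j$. Let $H'$ be the coupling between the slices, so that $\av{\|H'\|_\infty^2}=O(p^2)$. Then $(E-H_j)P_jG=P_j+P_j(H'-x/N)G$. For basis states $e,e'$, the replacement therefore changes the variation of $e^TGe'$ by at most
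\[
\frac CN\,\|Ge\|\left(1+(N^{-1}+\|H'\|_\infty)\|Ge'\|\right).
\]
This tends to zero in the mean. For by the resolvent identity $\|G\|_2^2\le CN^2\tau$, so the average of $\|Ge\|^2$ over orthogonal transformations of the slices is $O(N\tau)$.

Now use Eq.~(\ref{ibp}) with the field ${\bf a}$ which generates $\delta H=\eta(H_j)/N$. Two integrations by parts give $\av{(\xi\cdot{\bf a}-{\rm div}\,{\bf a})^2}\le\av{|{\bf a}|^2+\|\nabla{\bf a}\|_2^2}$. In terms of the eigenvalues $\mu_k$ of $H_j$,
\[
|{\bf a}|^2+\|\nabla{\bf a}\|_2^2=\frac1{2N}\sum_k\eta(\mu_k)^2+\frac1{N^2}\sum_{k\le l}\left(\frac{\eta(\mu_k)-\eta(\mu_l)}{\mu_k-\mu_l}\right)^2 ,
\]
with the derivative understood for $k=l$. By the semicircle law and Plancherel's theorem, the limit of the average is at most $C\int(1+|k|)\,|\hat\eta(k)|^2dk$. For
\[
\eta(\mu)=\frac1{\log(1+\Lambda)}\int_0^\Lambda\frac{\cos k(\mu-E)}{1+k}\,dk
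\]
this is $O(1/\log\Lambda)$. Letting $\Lambda\to\infty$ proves (\ref{stat}).

An entire function of one variable has countably many zeros unless it vanishes identically. Eq.~(\ref{stat}) therefore implies, for fixed $J$ and fixed real $x$,
\begin{equation}
Z(i,J)\ne0\ \text{almost surely}\quad\Longrightarrow\quad Z(x,J)\ne0\ \text{almost surely}.
\label{nz}
\end{equation}

\subsection{Invariance under rotations}
\label{rot}

{\it In the limit, for all phases $\varphi$,}
\begin{equation}
Z^\varphi\simeq Z .
\label{inv}
\end{equation}
Consider the unitary matrices $u$ which act on the probes of one slice and obey $Z^u\simeq Z$. They form a closed group, which contains the orthogonal group.

Take the probes to be basis states, and remove the first probe of this slice from the wire. Its column in $H$ is a Gaussian vector independent of the remaining matrix. It has norm $1+o(1)$ in this slice and $O(p)$ elsewhere, and is asymptotically orthogonal to the other probes. Let $Z_-$ belong to the remaining matrix, with this column as first probe. Section~\ref{bounds} applies equally when one slice has $N-1$ states. Hence $Z_-$ is tight and its limits are orthogonally invariant.

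The removed diagonal element of $E+x/N-H$ tends to $E$. The special case at the end of section~\ref{one} thus gives, in the limit, $Z\simeq Z_-^{u_0}$ with $u_0={\rm diag}(e^{i\theta},1,\ldots,1)$. Our group therefore also contains the orthogonal group conjugated by $u_0$. On the first two probes, its Lie algebra contains $L=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, $u_0Lu_0^{-1}$, and
\begin{equation}
[L,u_0Lu_0^{-1}]=2i\Delta\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
\end{equation}
Hence {\it a phase can be moved freely from one probe to another in the same slice}.

To remove a phase $\varphi$ altogether, add $\ell$ probes to the slice, move $\varphi/\ell$ to each, and set $J=0$ on them. By Eq.~(\ref{mat}), the result is proportional to $Z(x,J\oplus\Sigma)$, where $\Sigma$ is $\sin(\varphi/\ell)/\sin(\theta+\varphi/\ell)$ times the unit matrix of dimension $\ell$. As $\ell\to\infty$, Eq.~(\ref{lln}) turns $\Sigma$ into a real shift of $x_j$ by $-\varphi/\Delta$, and Eq.~(\ref{stat}) removes this shift. This proves (\ref{inv}).

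\section{Level density and conductance with resonances}
\label{cond}

\subsection{Mean level density}

For real $x$, a diagonal element of $R$ is real, and it is finite by (\ref{nz}). Write it as $\cos\theta+\Delta\cot\beta$. The rotation (\ref{mat}) sends $\beta$ to $\beta-\varphi$, so $\beta$ is uniformly distributed in $(0,\pi)$.

We attach the resonances one at a time. By the Schur complement, resonance $r$ adds one level below $E$ if $E-\varepsilon_r-\Gamma R^\varphi_{rr}>0$, and none otherwise. Here $\varphi$ comprises the phases of the resonances attached earlier, which do not matter by Eq.~(\ref{inv}). By Eq.~(\ref{phi}) the condition is $\beta>\varphi_r$, which has probability $1-\varphi_r/\pi$. The same holds at $E'=E+s/N$, with $E'$ in place of $E$ on the left of Eq.~(\ref{phi}). The derivative of $1-\varphi_r/\pi$ with respect to $E'$ is the Lorentzian in Eq.~(\ref{rho}).

It remains to find the density without resonances. A rotation of all probes by the same angle $\varphi$ acts as
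\begin{equation}
\frac{R-e^{-i\theta}}{R-e^{i\theta}}\ \longmapsto\ e^{-2i\varphi}\,\frac{R-e^{-i\theta}}{R-e^{i\theta}} .
\label{disc}
\end{equation}
Take one Gaussian probe and a scalar $x$ with $\im x>0$. Then $\im R\le0$, and $R$ has bounded moments by section~\ref{bounds}. In the limit, real values have probability zero, because their orbits under (\ref{disc}) are not integrable. The mean value theorem then gives $\av R=e^{-i\theta}$. Thus $\av{N^{-1}\Tr P_jG(x)}\to e^{-i\theta}$, and Stieltjes inversion gives the density $1/d$ per slice. This proves (i).

\subsection{Conductance and frequency correlations}

We choose probes which span the $e_r$ and the columns of $W_0$. Let $w^\circ$ and $b^\circ$ be given by Eqs.~(\ref{w}) and (\ref{b}) for $F=W$, that is, for $f=X^TW_0$ and $t=W_1$. Put $W^\circ=Xw^\circ$. These are the contacts in Eq.~(\ref{comp}).

The left side of Eq.~(\ref{key}) equals ${\cal Z}(\omega,J)$ if we take
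\[
x=N\omega,\qquad F=(W,\sqrt\Omega\,I_{\rm res}),\qquad {\cal J}=J\oplus(-y),\qquad y=\omega/\Omega,
\]
where the columns of $I_{\rm res}$ are the resonant states. The matrices $w$ and $b$ do not depend on $N$. We let $N\to\infty$ and use Eq.~(\ref{inv}) to drop the phases:
\begin{equation}
{\cal Z}(\omega,J)\simeq\det(1-{\cal J}b)\;Z\!\left(N\omega,\,w(1-{\cal J}b)^{-1}{\cal J}w^T\right).
\label{main}
\end{equation}
At $\omega=0$, the right side is ${\cal Z}^\circ(0,J)$. By (\ref{nz}) we may divide by ${\cal Z}^\circ(0,0)$. We may also divide by ${\cal Z}^\circ(\omega,-i\pi)$ at any real $\omega$, because $\im R(i)\le0$ implies $|\det(1+i\pi[b^\circ+w^{\circ T}R(i)w^\circ])|\ge1$. This proves (ii).

Now let $\Omega/\Gamma\to0$. The limit distributions of $Z$ form a compact set. Passing to a subsequence, we may thus assume that they converge to another such limit, and that $\Omega/d_j$, $b^\circ$, and $W^{\circ T}P_jW^\circ$ converge.

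The resonant columns of $F$ have $f=0$ and $t=\sqrt{\Omega/\Gamma}$. By Eq.~(\ref{b}), $b=b^\circ\oplus0+o(1)$ in operator norm. By Eq.~(\ref{w}), $w=(w^\circ,w_{\rm res})$, where $\Sigma=w_{\rm res}w_{\rm res}^T$ is diagonal with
\begin{equation}
\Sigma_{rr}=\frac{\Omega\sin^2\varphi_r}{\Gamma\Delta^2}\to0,\qquad \bar\Sigma_j=N\Omega\left(\frac d{d_j}-1\right)=O(1).
\end{equation}
In particular, $\|w\|_2$ is bounded. Away from $\det(1-Jb^\circ)=0$ we conclude that
\begin{align*}
w(1-{\cal J}b)^{-1}{\cal J}w^T&=w^\circ(1-Jb^\circ)^{-1}Jw^{\circ T}-y\Sigma+o(1)\quad\text{in trace norm},\\
\det(1-{\cal J}b)&=h(\omega)\,[\det(1-Jb^\circ)+o(1)] .
\end{align*}
The second line is a Schur complement, with $h(\omega)=\prod_r(1+\omega b_r)$ and $b_r=\sin\varphi_r\sin(\theta-\varphi_r)/(\Gamma\Delta^2)$. Eq.~(\ref{lln}) now removes the weak potential $-y\Sigma$ from Eq.~(\ref{main}) and replaces $N\omega$ in slice $j$ by
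\begin{equation}
N\omega+y\bar\Sigma_j=N\omega\,\frac d{d_j}.
\end{equation}
The right side of Eq.~(\ref{main}), divided by $h$, is therefore ${\cal Z}^\circ(\omega,J)+o(1)$. The maximum principle extends this across $\det(1-Jb^\circ)=0$. This proves (iii) for the generating function and, by division, for $S$.

By Hurwitz's theorem the levels of the two wires also agree in distribution. To pass to their correlation functions, we bound the moments of the number of levels with $|y|\le C$. At finite $N$ this number is at most $C\tau+2Km$ by interlacing, which takes care of the first limit. In the second limit the levels are the zeros of $Z(N\omega,-{\rm diag}[\,y\Sigma_{rr}/(1+\omega b_r)])$. These occur where an eigenvalue of an increasing matrix function of $\omega$ crosses zero. By monotonicity, their number is at most that of the zeros of $s\mapsto Z(s,-s\Sigma)$ in a fixed interval. This function has modulus at least one at $s=i$. Jensen's formula and Eq.~(\ref{tight}) bound all moments of its number of zeros. The proof of the theorem is complete.

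\subsection{Coupled resonances and sticking probabilities}

Averaging Eq.~(\ref{rho}) over $H_{\rm res}$, with $N\lambda_1$ fixed, gives for every $m$
\begin{equation}
\frac1{d_{\rm eff}}=\av{\rho_j(E)}=\frac1d-\frac1\pi\im\left\langle\Tr\,(E-E_1-\Gamma e^{-i\theta}-H_{\rm res})^{-1}\right\rangle .
\label{deff}
\end{equation}
For $\lambda_1=0$ this is the Breit--Wigner formula of Ref.~\cite{EKW}. For $m\to\infty$ at fixed $\lambda_1/\Gamma$, the semicircle law shows that the trace is asymptotic to $m\sigma_1/\lambda_1$, where
\[
\sigma_1=\frac{\lambda_1}{E-E_1-\lambda_1\sigma_1-\Gamma e^{-i\theta}} .
\]
This is the second saddle--point equation of Ref.~\cite{EKW}. At fixed $m$ and $\lambda_1\neq0$ that equation is only approximate. For $m=1$, for instance, Eq.~(\ref{deff}) gives a Lorentzian convolved with a Gaussian.

The Gaussian Poincar\'e inequality bounds the variance of $\Omega\rho_j$ by $C(\lambda_1^2/m\Gamma^2)(\Omega/d_{\rm eff})(\Omega/\Gamma)$. If $\lambda_1=O(\Gamma\sqrt m)$, every $d_j$ in (iii) can therefore be replaced by $d_{\rm eff}$. This covers the choice $\lambda_1\sim d\lesssim\Gamma$ of Ref.~\cite{EKW}. For larger $\lambda_1$, the theorem still applies to each realization of $H_{\rm res}$.

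Finally, $S$ is a bounded analytic function of $R$ for $\im R<0$. By Eq.~(\ref{disc}) and the mean value theorem, averaging $S$ at $\omega=0$ amounts to setting $R=e^{-i\theta}$. This value is fixed by all rotations, so we may simply replace $G$ by $e^{-i\theta}$ in $W^TM^{-1}W$. For given $H_{\rm res}$ we find $\av S\to(1-i\pi{\cal K})(1+i\pi{\cal K})^{-1}$, with
\begin{equation}
{\cal K}=e^{-i\theta}W_0^TW_0+\sum_r\frac{\Gamma\,q_rq_r^T}{E-\varepsilon_r-\Gamma e^{-i\theta}} .
\end{equation}
Here $q_r^T$ is the $r$th row of $W_1$ plus $e^{-i\theta}e_r^TW_0$. This determines the sticking probabilities $1-|\av{S_{kk}}|^2$. They feel the resonances only if there is direct coupling.

\section{Conclusions}
\label{concl}

For large, weakly coupled slices, resonances affect the distribution of the conductance only through the contacts, and not at all in the absence of direct coupling. At frequencies $\omega=O(d_{\rm eff})$ with $\omega\ll\Gamma$, and with the same $d_{\rm eff}$ in all slices, the correlation functions of the scattering matrix and of the levels are those of a wire without resonances at the frequency $\omega d/d_{\rm eff}$. Ref.~\cite{EKW} expresses this by saying that the effective Lagrangean keeps its form, with $d$ replaced by $d_{\rm eff}$. We have proved the statement for the correlation functions themselves, and did not need the Lagrangean of either wire.

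The diffusion constant is read off from the frequency scale of the intensity autocorrelation function. It is therefore multiplied by $d_{\rm eff}/d$. For uncoupled resonances,
\[
\frac{\cal D}{{\cal D}^\circ}=\left[1+\frac{m\,d\,\Gamma\Delta/\pi}{(E-E_1-\Gamma\cos\theta)^2+(\Gamma\Delta)^2}\right]^{-1},
\]
which is the resonance dip. By Eq.~(\ref{deff}), coupling among the resonances convolves the Lorentzian with the spectrum of $H_{\rm res}$ and so smears the dip. The use of this model for light is argued in Refs.~\cite{EKW,EKW2} and is not part of our theorem.

\end{document}
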